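# Optimal Tracking of Time-Varying Strongly Convex Problems Under an Arbitrary Modulus of Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how closely the minimisers of time-varying, constrained, smooth and strongly convex problems can be tracked with one gradient per step. The minimiser is allowed to move a distance $\omega(t)$ in $t$ steps, where $\omega$ is any concave modulus. For condition number $\kappa$ and dimension $n\ge2$, the best steady-state error of a deterministic algorithm is shown to be $\sqrt\kappa\sum_{t\le\min\{n,\kappa\}}\omega(t)t^{-3/2}$, up to absolute constants. For $n\ge\kappa$, a linear iteration storing $O(\log\kappa)$ vectors attains this error. Optimally tuned projected gradient descent has error of order $\sqrt\kappa\,\omega(\sqrt\kappa)$, which can be larger by a power of $\kappa$. For $\omega(t)=V\sqrt t$ and $n\ge\kappa$, the optimal error is asymptotic to $V\sqrt\kappa\ln\kappa/(2\pi)$, whereas the classical bound is $V(\kappa+1)/2$.**

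## I. Introduction

A running method follows the solution of a changing optimisation problem while spending one gradient evaluation on each cost function. Its standard analysis treats every shift of the minimiser as a separate disturbance. If the shifts are at most $V$ and the costs have condition number $\kappa$, projected gradient descent then satisfies

$$\limsup_{k\to\infty}\|x_k-x_k^\star\|\le\tfrac12(\kappa+1)V.\tag{1}$$

This is the steady-state form of the main theorem of Selvaratnam, Shames, Manton and Zamani [13, Theorem 3.2 and Corollary 3.4]; see also [12], [15]. It gives the same guarantee to a minimiser travelling along a line as to one that oscillates or wanders. We ask what can be gained from knowing how far the minimiser moves over longer periods.

We first review the closest work on tracking. Madden, Becker and Dall'Anese [11] show that (1) is tight for gradient descent. They also prove a lower bound of $(\sqrt\kappa-1)V/2$ for gradient-span methods in infinite dimension. Their matching algorithm repeatedly queries an outdated cost, which the model of [13] does not permit. For unconstrained problems with $\kappa\ge3$ whose minimisers stay in a ball, Hendrickx and Rabbat [3] show that gradient descent leaves invariant a ball $1+\sqrt{2\kappa}$ times larger. More recent work synthesises algorithms from a known model of the time variation [16], or studies acceleration without strong convexity [7].

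Several of our tools come from online learning. Predictors that add contributions from dyadic scales appear in online regression [2], [9] and in the study of dynamic regret [5], [17]. Gradient descent in a Hilbert space of paths is used in [6]. These works bound a cumulative loss, whereas we need the error at each time and its dependence on $\kappa$. In low dimension we adapt the centre-of-gravity method [8]. Cutting planes were applied to fixed contractions in [4].

The present paper replaces (1) by matching upper and lower bounds for every modulus of drift, every condition number and every dimension $n\ge2$. To our knowledge, neither this characterisation nor the resulting polynomial advantage over gradient descent was previously known. Section II states the problem, and Section III proves the main theorem. Section IV finds the exact order of the error of projected gradient descent. Section V treats examples, including one with a sharp leading constant.

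## II. Problem Formulation

Let $n\ge2$, $0<\sigma\le L$ and $\kappa:=L/\sigma$. For $k=0,1,\dots$, let $x_k^\star$ minimise $f_k:\mathbb R^n\to\mathbb R$ over $X_k\subset\mathbb R^n$. The first three assumptions are those of [13].

*Assumption 1 (Smoothness):* Each $f_k$ is of class $C^2$, with $L$-Lipschitz gradient.

*Assumption 2 (Strong convexity):* Each $f_k$ satisfies $\nabla^2f_k\succeq\sigma I$.

*Assumption 3 (Convex constraints):* Each $X_k$ is a non-empty closed convex set.

Fix a concave, non-decreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0<\omega(1)$. A sequence $(y_k)$ *has modulus* $\omega$ if $\|y_k-y_l\|\le\omega(|k-l|)$ for all $k,l$.

*Assumption 4 (Modulus of drift):* The sequence $(x_k^\star)$ has modulus $\omega$.

The drift assumption of [13] is the case $\omega(t)=Vt$. For general $\omega$, the bound (1) applies with $V=\omega(1)$.

An *algorithm* knows $n,\sigma,L,\omega$ and chooses $x_k\in\mathbb R^n$ deterministically from its past observations. It then observes $f_k(x_k)$, $\nabla f_k(x_k)$ and $X_k$. Its *tracking error* is $e_k:=\|x_k-x_k^\star\|$. The *minimax tracking error* is

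$$E:=\inf_{\text{algorithms}}\ \sup_{\text{Assumptions 1–4}}\ \limsup_{k\to\infty}e_k .$$

Our bounds are expressed through

$$b_j:=2^{-j/2}\omega(2^j),\qquad B(s):=\sum_{j\ge0:\ 2^j\le s}b_j\quad(s\ge1).$$

Concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. Hence $B(s)$ is within absolute constant factors of $\sum_{1\le t\le s}\omega(t)t^{-3/2}$. It also follows that $b_{j+1}\le\sqrt2\,b_j$, so that

$$B(8s)\le8B(s).\tag{2}$$

## III. General Error Bounds

*Theorem 3.1 (Minimax tracking error):* For all $n\ge2$, $\kappa\ge1$ and $\omega$,

$$\tfrac1{300}\sqrt\kappa\,B(\min\{n,\kappa\})\ \le\ E\ \le\ 10^4\sqrt\kappa\,B(\min\{n,\kappa\}).$$

If $n\ge\kappa$, the constant $10^4$ can be replaced by $19$. The lower bound holds even for unconstrained quadratic costs.

The theorem combines Corollary 3.3 with Propositions 3.5 and 3.7. Throughout, put

$$\alpha:=\frac2{L+\sigma},\qquad\rho:=\frac{\kappa-1}{\kappa+1},\qquad\gamma:=1-\rho^2=\frac{4\kappa}{(\kappa+1)^2}\in\Big[\frac1\kappa,\frac4\kappa\Big].$$

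Let $P_X$ denote projection onto $X$, and define

$$u_k:=x_k-x_k^\star,\qquad r_k:=x_k-P_{X_k}\big(x_k-\alpha\nabla f_k(x_k)\big).$$

The residual $r_k$ is available to the algorithm. The projected gradient map is a $\rho$-contraction [1, Proposition 6.1.8] that fixes $x_k^\star$ [13, Lemma 3.1]. Thus $\|u_k-r_k\|\le\rho\|u_k\|$, or equivalently

$$2r_k^\top u_k-\|r_k\|^2-\gamma\|u_k\|^2\ge0.\tag{3}$$

Let $g_k:=r_k/\|r_k\|$. If $r_k=0$, then $u_k=0$, and we take any unit vector for $g_k$. In both cases (3) implies

$$g_k^\top u_k\ge\sqrt\gamma\,\|u_k\|\ge\|u_k\|/\sqrt\kappa.\tag{4}$$

### A. A multi-scale iteration

Let $J:=\lfloor\log_2\kappa\rfloor$. Choose positive weights $\eta_0,\dots,\eta_J$ with sum $1$ and $\eta_J\ge\frac12$. Set $\lambda_j:=1-2^{-j}$ for $j<J$, and $\lambda_J:=1$. Consider the iteration

$$z^j_{k+1}=\lambda_j\big(z_k^j-\eta_jr_k\big),\qquad x_k=\sum_{j=0}^Jz_k^j,\tag{5}$$

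started from $z_0^J=x_0$ and $z_0^j=0$ for $j<J$. If every $\lambda_j$ were $1$, this would be projected gradient descent. Instead, a fraction $\eta_j$ of each step is withdrawn over roughly $2^j$ later steps, for each $j<J$.

The analysis splits the minimiser into the same time scales. Put $x_k^\star:=x_0^\star$ for $k<0$, and define moving averages $M_k^j:=2^{-j}\sum_{i=0}^{2^j-1}x^\star_{k-i}$. Assumption 4 gives

$$\|M^j_{k+1}-M^j_k\|\le2^{-j}\omega(2^j),\qquad\|M_k^j-M^j_{k-2^j}\|\le\omega(2^j).\tag{6}$$

Let $s_k^J:=M_k^J$, and for $j<J$ let

$$s_k^j:=M_k^j-M_k^{j+1}=\tfrac12\big(M_k^j-M^j_{k-2^j}\big).$$

Then $\sum_js_k^j=x_k^\star$. Define $W_k:=\sum_j\|z_k^j-s_k^j\|^2/\eta_j$.

*Theorem 3.2 (Tracking error dynamics):* Under Assumptions 1–4, the iteration (5) satisfies $e_k^2\le W_k$, $W_0\le2e_0^2$, and

$$W_{k+1}\le\Big(1-\frac1{10\kappa}\Big)W_k+18\sum_{j=0}^J\frac{b_j^2}{\eta_j}.\tag{7}$$

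*Proof:* The first claim is the Cauchy–Schwarz inequality. The second holds because $W_0=e_0^2/\eta_J$.

For (7), put $w^j:=z_k^j-s_k^j-\eta_jr_k$, so that $\sum_jw^j=u_k-r_k$. Let

$$F:=\sum_{j<J}\|w^j\|^2/\eta_j,\qquad S:=\|w^J\|^2/\eta_J.$$

Expanding the squares and applying (3),

$$W_k-F-S=2r_k^\top u_k-\|r_k\|^2\ge\gamma\|u_k\|^2\ge\frac1\kappa\|u_k-r_k\|^2.$$

Since $\eta_J\ge\frac12\ge\sum_{j<J}\eta_j$,

$$\|u_k-r_k\|^2\ge\tfrac12\|w^J\|^2-\Big\|\sum_{j<J}w^j\Big\|^2\ge\tfrac14S-\tfrac12F.$$

Therefore

$$W_k\ge\Big(1-\frac1{2\kappa}\Big)F+\Big(1+\frac1{4\kappa}\Big)S.\tag{8}$$

Next, $z^j_{k+1}-s^j_{k+1}=\lambda_jw^j-d^j$, where $d^j:=s^j_{k+1}-\lambda_js_k^j$. For $j<J$, (6) gives $\|d^j\|\le\frac32\,2^{-j}\omega(2^j)$. Convexity of the squared norm then yields

$$\|\lambda_jw^j-d^j\|^2\le\lambda_j\|w^j\|^2+2^j\|d^j\|^2\le\Big(1-\frac1\kappa\Big)\|w^j\|^2+\frac94b_j^2.$$

For $j=J$, we have $\|d^J\|\le2^{-J}\omega(2^J)$ and $1+8\kappa\le18\cdot2^J$. By Young's inequality,

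$$\|w^J-d^J\|^2\le\Big(1+\frac1{8\kappa}\Big)\|w^J\|^2+18b_J^2.$$

Dividing by the weights and summing,

$$W_{k+1}\le\Big(1-\frac1\kappa\Big)F+\Big(1+\frac1{8\kappa}\Big)S+18\sum_j\frac{b_j^2}{\eta_j}.$$

The coefficients of $F$ and $S$ are at most $1-\frac1{10\kappa}$ times those in (8). ■

*Corollary 3.3 (Steady-state error):* Choose $\eta_j=b_j/(2B(\kappa))$ for $j<J$, and $\eta_J=\frac12+b_J/(2B(\kappa))$. Then, in every dimension,

$$e_k^2\le2\Big(1-\frac1{10\kappa}\Big)^ke_0^2+360\,\kappa B(\kappa)^2.$$

In particular, $\limsup_ke_k\le19\sqrt\kappa\,B(\kappa)$.

*Proof:* These weights give $\sum_jb_j^2/\eta_j\le2B(\kappa)^2$. Now iterate (7). ■

*Remark 3.1 (Unknown modulus):* For $j<J$, take

$$\eta_j=\tfrac1{10}\big[(j+1)^{-2}+(J-j+1)^{-2}+(J+1)^{-1}\big],$$

and give the remaining weight to $\eta_J$. Then $1/\eta_j\le10\min\{(j+1)^2,(J-j+1)^2,J+1\}$ for all $j\le J$. By (7), this single iteration has steady-state error $O(\sqrt\kappa B(\kappa))$ for every power law $\omega(t)=Vt^H$, with a constant depending only on $H$. For an arbitrary modulus it loses at most a factor $O(\sqrt{J+1})$.

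*Remark 3.2 (Feasibility):* The point $x_k$ need not be feasible. The point $x_k-r_k$ belongs to $X_k$ and lies within $\rho e_k$ of $x_k^\star$, so it obeys the same bounds.

### B. Bounds in low dimension

When $n<\kappa$, the scales longer than $n$ can be removed from the bound. By (4), it is useful to find times at which $g_k^\top u_k$ is small. We force such times by cutting through the mean of a Gaussian distribution on paths.

In this subsection, $\ell=2^K$ is the power of two in $[4n,8n)$, and $m:=B(\ell)$.

*Lemma 3.4 (A shallow cut exists):* Let $R\ge100\,\omega(\ell)$, $N:=\lfloor R/(8\omega(\ell))\rfloor$ and $T:=N\ell$. There is a rule choosing $p_k\in\mathbb R^n$ from $g_0,\dots,g_{k-1}$ with the following property. For all unit vectors $g_0,\dots,g_{T-1}$, and every path $y$ of modulus $\omega$ with $\|y_0\|\le R$,

$$\min_{0\le k<T}g_k^\top(p_k-y_k)\le8m.$$

*Proof:* Put $\nu_j:=16mb_j$. Consider arrays $\zeta$ of vectors $\zeta_i^j\in\mathbb R^n$, indexed by $0\le j\le K$ and $0\le i<T/2^j$. Let $\mathbb P$ be the Gaussian law with density proportional to $e^{-\Psi/2}$, where

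$$\Psi(\zeta):=\sum_{j<K}\sum_i\frac{\|\zeta_i^j\|^2}{\nu_j}+\frac{\|\zeta_0^K\|^2}{\nu_K+R^2/n}+\sum_{i=1}^{N-1}\frac{\|\zeta_i^K-\zeta_{i-1}^K\|^2}{\nu_K}.$$

Each array defines a path $\xi_k(\zeta):=\sum_j\zeta^j_{\lfloor k/2^j\rfloor}$. The rule is

$$C_k:=\{\zeta\mid g_i^\top(p_i-\xi_i(\zeta))\ge0\ \ \forall i<k\},\qquad p_k:=\mathbb E[\xi_k\mid C_k].$$

Each $C_k$ is convex. By induction, Lemma A.2(a) shows that $\mathbb P(C_k)>0$ and

$$\mathbb P(C_T)\le(1-1/e)^T\le e^{-0.45T}.\tag{9}$$

Suppose that $y$ violates the conclusion. Define $\hat\zeta_i^K:=y_{i\ell}$, and $\hat\zeta_i^j:=y_{i2^j}-y_{\lfloor i/2\rfloor2^{j+1}}$ for $j<K$. Telescoping gives $\xi_k(\hat\zeta)=y_k$, and the modulus of $y$ gives

$$\Psi(\hat\zeta)\le n+\sum_{j=0}^K\frac T{2^j}\frac{\omega(2^j)^2}{\nu_j}=n+\frac T{16}.$$

Let $Z:=\{\zeta\mid|g_k^\top\xi_k(\zeta)|\le8m\ \ \forall k<T\}$. Then $\hat\zeta+Z\subset C_T$. Since $Z$ is symmetric, pairing $\zeta$ with $-\zeta$ in the Gaussian integral and using $\cosh\ge1$ gives

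$$\mathbb P(C_T)\ge e^{-\Psi(\hat\zeta)/2}\,\mathbb P(Z).\tag{10}$$

To bound $\mathbb P(Z)$, let $\mathbb P'$ be the law obtained by replacing the $\zeta_i^K$ with independent $\mathcal N(0,\frac14\nu_KI)$ vectors. The last two terms of $\Psi$ total at most $4\sum_i\|\zeta_i^K\|^2/\nu_K$. Comparing the two densities, including their normalising constants,

$$\mathbb P(Z)\ge2^{-nN}\Big(1+\frac{R^2}{n\nu_K}\Big)^{-n/2}\mathbb P'(Z).\tag{11}$$

Under $\mathbb P'$, the variables $g_k^\top\xi_k$ are centred and jointly Gaussian, with variances at most $\sum_j\nu_j=16m^2$. Lemma A.2(b) gives $\mathbb P'(Z)\ge0.954^T\ge e^{-0.05T}$.

Put $s:=R/\omega(\ell)$, and note that $n\nu_K\ge2\ell b_K^2\ge\omega(\ell)^2$. Combining (9)–(11),

$$0.45T\le\frac T{32}+0.05T+nN\ln2+\frac n2\big(1+\ln(1+s^2)\big).$$

Since $n\le\ell/4$, this implies $0.19T\le\frac\ell8(1+\ln(1+s^2))$, and hence $N<1+\ln(1+s^2)$. However, $N\ge s/8-1>1+\ln(1+s^2)$ for $s\ge100$, a contradiction. ■

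*Proposition 3.5:* If $n\le\kappa$, then $E\le10^4\sqrt\kappa\,B(n)$.

*Proof:* Let $R_\star:=300\sqrt\kappa\,m$. Since $\omega(\ell)=\sqrt\ell\,b_K\le3\sqrt\kappa\,m$, Lemma 3.4 applies to every $R\ge R_\star$.

The algorithm works in epochs. Each begins with a known ball of radius $R\ge R_\star$ containing the current minimiser. Shift time and space so that the epoch starts at $k=0$ and the ball is centred at the origin. The epoch lasts $T$ steps, with $T$ as in Lemma 3.4, so that $\omega(T)\le N\omega(\ell)\le R/8$. Run the rule of that lemma as follows.

- If $\|p_k\|\le2R$, call $k$ *regular*. Choose $x_k=p_k$ and supply the normalised residual $g_k$.
- Otherwise, choose $x_k=0$ and supply $g_k:=p_k/\|p_k\|$ instead.

In both cases $e_k\le4R$. At the end of the epoch, let $Y$ be the set of paths $(y_0,\dots,y_T)$ of modulus $\omega$ such that $\|y_0\|\le R$ and

$$\|p_k-y_k\|\le\sqrt\kappa\,g_k^\top(p_k-y_k)\quad\text{for all regular }k.$$

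This set is convex and known to the algorithm. By (4), it contains the true path.

Take $y,y'\in Y$ with midpoint $\bar y$. Lemma 3.4 provides $k$ with $g_k^\top(p_k-\bar y_k)\le8m$. This $k$ is regular, since otherwise the left side would be at least $2R-9R/8>8m$. Hence

$$\|y_k-y'_k\|\le\|p_k-y_k\|+\|p_k-y_k'\|\le2\sqrt\kappa\,g_k^\top(p_k-\bar y_k)\le16\sqrt\kappa\,m\le R/4.$$

It follows that $\|y_T-y_T'\|\le R/4+2\omega(T)\le R/2$. The next epoch can therefore use the centre $y_T$, for any $y\in Y$, and the radius $\max\{R/2,R_\star\}$.

One initial query supplies the first ball, because $\|x_1^\star-x_0\|\le\|r_0\|/(1-\rho)+\omega(1)$. The radius equals $R_\star$ after finitely many epochs. Thus $\limsup_ke_k\le1200\sqrt\kappa\,B(\ell)$, and (2) completes the proof. ■

### C. Lower bounds

We construct two problems that produce the same observations, although their minimisers are always far apart.

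Let $h_1,\dots,h_{n-1},h_\star$ be an orthonormal basis, and extend $h_i$ to $i\in\mathbb Z$ with period $n-1$. Let $\ell\le n/2$ be a positive integer, and let $a=(a_i)_{i\in\mathbb Z}$ be a real sequence vanishing for $|i|\ge\ell$. Given signs $\varepsilon_i\in\{\pm1\}$, define

$$y_k:=\sum_{i\in\mathbb Z}a_{k-i}\,\varepsilon_ih_i.\tag{12}$$

Any $n-1$ consecutive $h_i$ are orthonormal. Hence $h_k^\top y_k=\varepsilon_ka_0$ and $\|y_k\|=\|a\|$, where $\|a\|^2:=\sum_ia_i^2$. Write $(\Delta_ta)_i:=a_{i+t}-a_i$. Each coordinate of $y_{k+t}-y_k$ involves at most two indices $i$, and at most one if $t\le n-2\ell$. Therefore

$$\|y_{k+t}-y_k\|\le\sqrt2\,\|\Delta_ta\|,\qquad\text{and}\qquad\|y_{k+t}-y_k\|=\|\Delta_ta\|\ \text{ if }t\le n-2\ell.\tag{13}$$

*Lemma 3.6 (Hidden offset):* If (12) has modulus $\omega$ for every choice of signs, then $E^2\ge a_0^2/\gamma-\|a\|^2$.

*Proof:* We may assume the right side equals $R^2$ for some $R>0$. Fix an algorithm, and put $\varepsilon_i:=1$ for $i<0$. When the algorithm chooses $x_k$, select $\varepsilon_k$ so that $\varepsilon_ka_0h_k^\top x_k\le0$. Report $X_k=\mathbb R^n$, the value $0$, and the gradient $r_k/\alpha$, where

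$$r_k:=\gamma x_k-\varepsilon_ka_0h_k.$$

This determines all queries and signs, and hence the path (12).

Consider either of the paths $x_k^\star=y_k\pm Rh_\star$. Both have modulus $\omega$ and satisfy $\gamma\|x_k^\star\|^2=a_0^2$. Direct expansion shows that the left side of (3) equals

$$\gamma(1-\gamma)\|x_k\|^2-2(1-\gamma)\varepsilon_ka_0h_k^\top x_k+a_0^2-\gamma\|x_k^\star\|^2\ \ge\ 0.$$

By Lemma A.1, each path is realised by quadratic costs that produce exactly the reported observations. At every time, $x_k$ is at distance at least $R$ from one of the two minimisers. For one of the two problems, this happens infinitely often. ■

*Proposition 3.7:* $E\ge\frac1{300}\sqrt\kappa\,B(\min\{n,\kappa\})$.

*Proof:* Suppose first that $\kappa<8$. Let $x_k^\star$ be whichever of $\pm\frac12\omega(1)h_1$ is farther from $x_k$, and let $f_k(x)=\frac\sigma2\|x-x_k^\star\|^2$. Then $E\ge\omega(1)/2$, which suffices by (2).

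Now let $\kappa\ge8$, and let $\ell=2^K$ be the largest power of two not exceeding $\min\{n/2,\kappa/8\}$. Interpolate $\omega$ linearly at $0,1,2,4,\dots,\ell$, and continue by a constant. By concavity, the resulting function has the form

$$\tilde\omega(t)=\sum_{j=0}^Kc_j\min\{t,2^j\}\le\omega(t),\qquad c_j\ge0.$$

Define tents $\tau^j_i:=2^{-j/2}\max\{2^j-|i|,0\}$. They satisfy $\|\Delta_1\tau^j\|^2=2$ and $\|\tau^j\|^2=(2\cdot4^j+1)/3\le4^j$. Since they are non-negative, $\|\Delta_t\tau^j\|^2\le2\|\tau^j\|^2$. Consequently,

$$\|\Delta_t\tau^j\|\le\sqrt2\min\{t,2^j\}.$$

Take $a:=\frac12\sum_jc_j\tau^j$. By the triangle inequality and (13), the path (12) has modulus $\omega$. Moreover,

$$a_0=\tfrac12\sum_jc_j2^{j/2},\qquad\|a\|\le\tfrac12\sum_jc_j2^j\le\sqrt\ell\,a_0.$$

Lemma 3.6 gives $E^2\ge(\kappa/4-\ell)a_0^2\ge\kappa a_0^2/8$. Finally, $\tilde\omega(2^i)=\omega(2^i)$ for $i\le K$, so

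$$B(\ell)=\sum_jc_j2^{j/2}\sum_{i=0}^K2^{-|i-j|/2}\le12a_0.$$

Since $\min\{n,\kappa\}<16\ell$, we have $B(\min\{n,\kappa\})\le B(8\ell)\le96a_0$. The claim follows from $96\sqrt8<300$. ■

## IV. Analysis of Projected Gradient Descent

We now return to the iteration of [13],

$$x_{k+1}=P_{X_k}\big(x_k-\alpha_k\nabla f_k(x_k)\big),\qquad0<\alpha_k<2/L.\tag{14}$$

It also benefits from Assumption 4, but its error is governed by the single time scale $\sqrt\kappa$. Write $\Omega:=\omega(\sqrt\kappa)$. The upper bound below extends the argument of [3] to constraints and general moduli.

*Proposition 4.1 (Upper bound):* Under Assumptions 1–4, the iteration (14) with $\alpha_k=1/L$ satisfies $\limsup_ke_k\le19\sqrt\kappa\,\Omega$.

*Proof:* Put $u:=u_k$, $d:=x_k-x_{k+1}$ and $q:=(\nabla f_k(x_k)-\nabla f_k(x_k^\star))/L$. Co-coercivity and strong convexity give $q^\top u\ge\max\{\|q\|^2,\|u\|^2/\kappa\}$. Hence $\|u-q\|^2\le(1-\frac1{2\kappa})\|u\|^2-\frac12\|q\|^2$. Firm non-expansiveness of the projection yields

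$$\|u-d\|^2\le\|u-q\|^2-\|d-q\|^2\le\Big(1-\frac1{2\kappa}\Big)\|u\|^2-\frac13\|d\|^2.$$

Choose $j$ with $2^j\le\sqrt\kappa<2^{j+1}$. Let $v_k:=x_k-M_k^j=u+c$, where $\|c\|\le\Omega$. Using $-2d^\top c-\frac13\|d\|^2\le3\Omega^2$ and $\|u\|^2\ge\frac12\|v_k\|^2-\Omega^2$,

$$\|v_k-d\|^2\le\|v_k\|^2-\frac{\|u\|^2}{2\kappa}+3\Omega^2\le\Big(1-\frac1{4\kappa}\Big)\|v_k\|^2+\frac72\Omega^2.$$

By (6), $\|M^j_{k+1}-M_k^j\|\le2\Omega/\sqrt\kappa$. Young's inequality with parameter $\frac1{8\kappa}$ now gives

$$\|v_{k+1}\|^2\le\Big(1-\frac1{8\kappa}\Big)\|v_k\|^2+40\Omega^2.$$

Thus $\limsup_ke_k\le\sqrt{320\kappa}\,\Omega+\Omega$. ■

*Proposition 4.2 (Lower bound):* Let $\kappa>1$. For every $x_0$ and every sequence $\alpha_k\in(0,2/L)$, there is an unconstrained quadratic problem satisfying Assumptions 1–4 on which (14) has

$$e_k=\frac{\kappa-1}{4\sqrt\kappa}\,\Omega\quad\text{for all }k.$$

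*Proof:* Identify a plane through $x_0$ with $\mathbb C$, placing the origin so that $|x_0|=\Omega/(2\sqrt\gamma)$. Let $\varphi:=\arccos\rho$, so that $\sin\varphi=\sqrt\gamma=|1-\rho e^{i\varphi}|$. Put $\beta_k:=\alpha_k\rho\sqrt{\sigma L}<2\rho/\sqrt\kappa$. Choose $\psi_k\in(0,\frac\pi2-\varphi)$ with $\cos(\psi_k+\varphi)=\beta_k/2$. Prescribe

$$x_k^\star=(1-\rho e^{i\varphi})x_k,\qquad\nabla f_k(x_k)=\sqrt{\sigma L}\,e^{i\psi_k}u_k.$$

Then $r_k=\alpha\nabla f_k(x_k)=\sqrt\gamma\,e^{i\psi_k}u_k$. Since $\cos\psi_k\ge\sqrt\gamma$, (3) holds, and Lemma A.1 supplies $f_k$.

The iteration becomes $x_{k+1}=(1-\beta_ke^{i(\psi_k+\varphi)})x_k$, and the multiplier has absolute value one. The minimiser therefore stays on a circle of diameter $\Omega$ and moves by $\beta_k\Omega/2\le\Omega/\sqrt\kappa$ per step. Its displacement over $t$ steps is at most $\Omega\min\{1,t/\sqrt\kappa\}\le\omega(t)$. Finally, $e_k=\rho|x_0|$, which is the stated value. ■

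## V. Examples

### A. Power laws and bounded paths

The table lists orders of magnitude for $n\ge\kappa\ge2$. Constants in the power-law rows may depend on $H$. In every row, (1) gives only $O(\kappa V)$.

| Modulus $\omega(t)$ | Best tuning of (14) | Minimax error, attained by (5) |
|---|---|---|
| $Vt^H$, $0<H<\frac12$ | $\kappa^{(1+H)/2}V$ | $\sqrt\kappa\,V$ |
| $V\sqrt t$ | $\kappa^{3/4}V$ | $\sqrt\kappa\,(\ln\kappa)\,V$ |
| $Vt^H$, $\frac12<H\le1$ | $\kappa^{(1+H)/2}V$ | $\kappa^HV$ |
| $\min\{Vt,D\}$, $V\le D\le\kappa V$ | $\min\{\kappa V,\sqrt\kappa D\}$ | $\sqrt{\kappa VD}$ |

Projected gradient descent thus loses a power of $\kappa$ for every $H\in(0,1)$. The last row is the setting of [13] with the minimisers confined to a set of diameter $D$. For $D=\sqrt\kappa\,V$, no choice of step sizes in (14) improves the order $\kappa V$, while (5) achieves $\kappa^{3/4}V$.

### B. The critical exponent

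At $H=\frac12$ all scales contribute equally, and the leading constant can be found.

*Theorem 5.1 (Sharp constant):* Let $\omega(t)=V\sqrt t$. As $\kappa\to\infty$, uniformly over $n\ge\kappa$,

$$E=\Big(\frac1{2\pi}+o(1)\Big)V\sqrt\kappa\,\ln\kappa.$$

*Proof:* By scaling, take $V=1$.

*Lower bound.* Let $\ell:=\lfloor\kappa/4\rfloor$ and

$$a_i:=\frac1\pi\int_{i-1/2}^{i+1/2}\max\Big\{0,\ \ln\frac{\ell-1/2}{|s|}\Big\}\,ds.$$

Then $a_i=0$ for $|i|\ge\ell$, and $a_0\ge(\ln\ell)/\pi$. Jensen's inequality gives $\|a\|^2\le4\ell/\pi^2$. Since $\max\{0,\cdot\}$ is $1$-Lipschitz, it also gives

$$\|\Delta_ta\|^2\le\frac1{\pi^2}\int_{\mathbb R}\ln^2\Big|\frac{s+t}s\Big|\,ds=t.$$

The equality is the $L^2$ isometry of the Hilbert transform, applied to the indicator of $[-t,0]$.

For $t\le2\ell\le n-2\ell$, (13) gives $\|y_{k+t}-y_k\|\le\sqrt t$. For $t>2\ell$, we have $\|y_{k+t}-y_k\|\le2\|a\|\le\sqrt t$. Lemma 3.6 therefore yields

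$$E^2\ge\frac{\kappa\ln^2\ell}{4\pi^2}-\frac\kappa{\pi^2}.$$

*Upper bound.* Now let $\ell:=\lceil\kappa\rceil$. Take $m$ from Lemma A.3, and put $\delta:=\sqrt m$, which exceeds $1$ for large $\kappa$. Divide time into blocks of length $\ell$. In each block, restart the rule of Lemma A.3 and supply it with the normalised residuals $g_k$. Use the iteration

$$x_k=z_k+p_k,\qquad z_{k+1}=z_k-\delta g_k,$$

where $z_k$ is carried over between blocks.

Index time from the start of a block. Put $y_k:=x_k^\star-x_0^\star$ and $v_k:=z_k-x_0^\star$. Then $u_k=v_k+p_k-y_k$ and $\|p_k-y_k\|\le2\sqrt\ell$. By (4),

$$\|v_{k+1}\|^2\le\|v_k\|^2-2\delta\sqrt\gamma\,e_k+2\delta g_k^\top(p_k-y_k)+\delta^2.\tag{15}$$

Summing (15) and using Lemma A.3 gives $\|v_t\|\le\|v_s\|+\Theta$ for $0\le s\le t\le\ell$, where $\Theta:=\sqrt{\delta\ell(5m+\delta)}$. Throughout the block, therefore,

$$\|v_\ell\|-\Theta-2\sqrt\ell\ \le\ e_k\ \le\ \|v_0\|+\Theta+2\sqrt\ell.\tag{16}$$

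Put $\beta:=\delta\ell\sqrt\gamma\ge\delta\sqrt\ell$ and $R:=(m+\delta/2)/\sqrt\gamma+\Theta+2\sqrt\ell$. Summing (15) over the whole block and inserting the lower bound in (16),

$$\|v_\ell\|^2+2\beta\big(\|v_\ell\|-R\big)\le\|v_0\|^2.$$

The reference point $x_0^\star$ moves by at most $\sqrt\ell$ between blocks. So if $\|v_0\|=A$ in one block, its value in the next is at most

$$\Phi(A):=\sqrt{A^2+2\beta R+\beta^2}-\beta+\sqrt\ell.$$

On $[0,\infty)$, $\Phi$ is increasing and $\Phi(A)-A$ is strictly decreasing. The iterates of $\Phi$ thus converge to its fixed point,

$$\frac{2\beta(R+\sqrt\ell)-\ell}{2(\beta-\sqrt\ell)}\le\frac\delta{\delta-1}\big(R+\sqrt\ell\big).$$

Since $\delta\to\infty$, $\delta=o(m)$ and $\Theta=o(\sqrt\kappa\,m)$, (16) gives $\limsup_ke_k\le(1+o(1))\,m/\sqrt\gamma$. Finally, $m\sim(\ln\kappa)/\pi$ and $1/\sqrt\gamma\sim\sqrt\kappa/2$. ■

## VI. Conclusion

The steady-state cost of following a moving minimiser is a sum over time scales. A dyadic scale $t$ contributes $\sqrt{\kappa/t}\,\omega(t)$, and only scales up to $\min\{n,\kappa\}$ count. A bank of leaky integrators attains this cost for $n\ge\kappa$, under arbitrary time-varying convex constraints. Projected gradient descent in general does not. Our lower bounds concern deterministic algorithms, and the method of Section III-B is not claimed to be computationally cheap. Randomised algorithms and an inexpensive optimal iteration for $n<\kappa$ are left for future work.

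## Appendix

### A. Technical Lemmata

The first lemma is a standard interpolation argument.

*Lemma A.1:* Suppose $u=x-x^\star$ and $r$ satisfy $\|u-r\|\le\rho\|u\|$. Then some quadratic $f$ with $\sigma I\preceq\nabla^2f\preceq LI$ has minimiser $x^\star$ and satisfies $f(x)=0$ and $\alpha\nabla f(x)=r$.

*Proof:* A suitable multiple of a Householder reflection, or of the identity, is a symmetric matrix $U$ with $\|U\|\le\rho$ and $Uu=u-r$. The matrix $Q:=(I-U)/\alpha$ has spectrum in $[\sigma,L]$, and $\alpha Qu=r$. Take $f(z)=\frac12(z-x^\star)^\top Q(z-x^\star)-\frac12u^\top Qu$. ■

The next lemma records two known inequalities.

*Lemma A.2:* (a) (Grünbaum's inequality for log-concave laws [10].) Under a log-concave probability density on a Euclidean space, every closed half-space containing the mean has probability at least $1/e$.

(b) (Šidák's inequality [14].) If $Z_1,\dots,Z_T$ are centred and jointly Gaussian, and $c>0$, then $\mathbb P(\max_k|Z_k|\le c)\ge\prod_k\mathbb P(|Z_k|\le c)$.

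The last lemma applies online gradient descent [18] in a space of paths, following the approach of [6].

*Lemma A.3:* For each integer $\ell\ge2$, there are a number $m=\frac1\pi\ln\ell+O(1)$, independent of $n$, and a rule choosing $p_k$ from unit vectors $g_0,\dots,g_{k-1}$, with $\|p_k\|\le\sqrt\ell$, such that the following holds. For every path $(y_0,\dots,y_\ell)$ of modulus $\sqrt t$ with $y_0=0$, and all $0\le s\le t\le\ell$,

$$\sum_{k=s}^{t-1}g_k^\top(p_k-y_k)\le\begin{cases}m\ell,&s=0,\\ \frac52m\ell,&s>0.\end{cases}$$

*Proof:* Extend each such path by $y_k:=(2-k/\ell)y_\ell$ for $\ell\le k\le2\ell$, and by zero outside $[0,2\ell]$. The extended paths form a compact convex set $Y$ containing $0$. Equip square-summable sequences with the Hilbert norm

$$\|y\|_{\mathcal H}^2:=\sum_{t\ge1}\frac1{t^2}\sum_{k\in\mathbb Z}\|y_{k+t}-y_k\|^2+\frac1\ell\sum_{k\in\mathbb Z}\|y_k\|^2.$$

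Let $y\in Y$, so that $\sum_k\|y_k\|^2\le2\ell^2$. For $t\le\ell$, split the inner sum into the ranges $k+t\le\ell$, $k<\ell<k+t$ and $k\ge\ell$. They contribute at most $\ell t$, $4t^2$ and $t^2$, respectively. For $t>\ell$, the inner sum is at most $8\ell^2$. Hence

$$\|y\|_{\mathcal H}^2\le\Lambda^2:=\ell(\ln\ell+16).$$

On $[-\pi,\pi]$, we have $\sum_{t\ge1}|e^{it\theta}-1|^2/t^2=\pi|\theta|-\theta^2/2$. Fourier inversion, Parseval's identity and Cauchy–Schwarz therefore give $\|y_k\|\le\Gamma\|y\|_{\mathcal H}$ for every square-summable $y$, where

$$\Gamma^2:=\frac1\pi\int_0^\pi\frac{d\theta}{\pi\theta-\theta^2/2+1/\ell}=\frac{\ln\ell}{\pi^2}+O(1).$$

Let $\phi_k\in\mathcal H$ represent the functional $y\mapsto g_k^\top y_k$, so that $\|\phi_k\|_{\mathcal H}\le\Gamma$. With $\mu:=\Lambda/(\Gamma\sqrt\ell)$ and projection taken in $\mathcal H$, define

$$q^0:=0,\qquad q^{k+1}:=P_Y(q^k-\mu\phi_k),\qquad p_k:=(q^k)_k.$$

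Then $\|p_k\|\le\sqrt\ell$, because $q^k\in Y$. Non-expansiveness of $P_Y$ gives

$$2\mu\,g_k^\top(p_k-y_k)\le\|q^k-y\|_{\mathcal H}^2-\|q^{k+1}-y\|_{\mathcal H}^2+\mu^2\Gamma^2.$$

Sum over $s\le k<t$, using $\|q^0-y\|_{\mathcal H}\le\Lambda$ and $\|q^s-y\|_{\mathcal H}\le2\Lambda$. Both bounds follow with $m:=\Lambda\Gamma/\sqrt\ell=\frac1\pi\ln\ell+O(1)$. ■
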